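# Worst-case optimal enumeration of the extreme rays of an extended linear complementarity problem with a given complementarity pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Schutter and De Moor described the solution set of the Extended Linear Complementarity Problem (ELCP) by central rays, extreme rays and cross-complementary sets, which they computed with a double description method. Fix the pattern of an ELCP, that is, the number of inequalities and the index sets in the complementarity condition. Let $R$ be the largest number of extreme rays of a rational ELCP with this pattern, in any number of variables. We give a deterministic algorithm that lists the extreme rays in polynomial space and in time $R$ times a polynomial in the input length, without any nondegeneracy assumption. For every pattern this is worst-case optimal up to the polynomial factor, whereas the double description method can need $\lfloor R^2/4\rfloor$ steps. If the index sets are disjoint, or all have at most two elements, we also list the supports of the maximal cross-complementary sets in worst-case optimal time, in the same sense. For the horizontal LCP with $h$ pairs, the worst-case cost of the complete description is $(1+\sqrt2)^h$ up to polynomial factors. We also obtain bounds and randomized algorithms for the nondegenerate vertical LCP and for the vertex solutions of the ordinary LCP.

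**Keywords:** linear complementarity problem, extreme rays, reverse search, upper bound theorem.

## 1 Introduction

### 1.1 Overview

In this paper we study the cost of finding all solutions of the Extended Linear Complementarity Problem (ELCP). De Schutter and De Moor [10] introduced this problem as a common generalization of the Linear Complementarity Problem (LCP) and its variants. Their main result is a finite description of the solution set, together with an algorithm that computes it. They give no bound on the running time that reflects the complementarity condition, and they point out that the complexity of their algorithm is hard to characterize.

Let $R(\Phi)$ be the largest number of extreme rays of an ELCP with complementarity pattern $\Phi$. Any method that lists the rays needs $R(\Phi)$ steps on some instance with this pattern. We show that essentially this many steps always suffice. In the following summary the data are rational, and running times and optimality are meant up to factors polynomial in the input length.

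1. For every pattern $\Phi$, the central and extreme rays can be listed deterministically in time $R(\Phi)$ and polynomial space (Theorem 4.2). The algorithm of [10] is at least quadratic in $R(\Phi)$ in the worst case, and it stores all intermediate rays (Property 2.3).
2. If the index sets are disjoint, or all have at most two elements, the supports of the maximal cross-complementary sets can also be listed in worst-case optimal time and polynomial space (Theorem 4.3).
3. If the inequalities are divided into blocks and the condition allows at most one strict inequality per block, we determine $R(\Phi)$ up to a linear factor (Theorem 5.2). For $h$ disjoint pairs the running time is $(1+\sqrt2)^h\approx2.414^h$. Vertex enumeration gives about $2.618^h$, and the double description method about $5.828^h$.
4. A nondegenerate vertical LCP with $n$ groups of $k\ge2$ inequalities has at most $(2\sqrt{k-1})^n$ solutions, rather than $k^n$. Any LCP of order $n$ has at most $(27/5)^{n/2}$ vertex solutions. A randomized algorithm finds them within the same bounds (Theorem 5.4).

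None of these results uses a complexity hypothesis. Optimality refers to the worst case over all data with a given pattern. We do not claim it for individual instances or for a prescribed number of variables.

The main obstacle is degeneracy. In vertex enumeration it is removed by a perturbation, but a perturbation can destroy the solutions of an ELCP. We therefore construct a nondegenerate system in which every ray of the original problem reappears after an appropriate number of equations. The rays of its initial subsystems form a tree, which can be searched without forming pairs of rays.

Section 2 formulates the enumeration problem and discusses earlier methods. Section 3 removes degeneracy, and Section 4 contains the algorithms. Section 5 gives explicit bounds for particular classes.

### 1.2 Notations and definitions

We write $[p]=\{1,\dots,p\}$, and $\#\mathcal A$ for the cardinality of $\mathcal A$. The support of a vector is the set of indices of its nonzero components. For a matrix $D$, the first $k$ rows form $D_{1:k}$ and the columns indexed by $\sigma$ form $D_\sigma$. Both restrictions together give $D_{1:k,\sigma}$. We allow matrices with no rows.

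The binary length of the input is $L$, and $O^*(f)$ stands for $L^{O(1)}(1+f)$. Space bounds do not count the output.

**Definition 1.1 (Positive circuit)** *A nonempty set $\sigma$ is a positive circuit of $D$ if $\ker D_\sigma$ is spanned by one vector, all of whose components are positive.*

The positive circuits are exactly the supports of the extreme rays of the cone
$$\mathcal K(D)=\{y\mid y\ge0,\ Dy=0\}.$$
Each determines its ray up to a positive factor. Gaussian elimination decides whether a given set is a positive circuit.

### 1.3 The Extended Linear Complementarity Problem

The data of a homogeneous ELCP are matrices $P\in\mathbb Q^{p\times n}$ and $Q\in\mathbb Q^{q\times n}$, and nonempty sets $\phi_1,\dots,\phi_m\subseteq[p]$, called *groups*. A solution is a vector $u\in\mathbb R^n$ with
$$Pu\ge0,\qquad Qu=0,\qquad \prod_{i\in\phi_j}(Pu)_i=0\quad(j=1,\dots,m).\tag{1}$$
The inhomogeneous ELCP has $Ax-c$ and $Bx-d$ in place of $Pu$ and $Qu$. We return to it in Section 4.3.

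Let $\mathcal C$ be a basis of $\ker P\cap\ker Q$. Its members are the *central rays*. Let $\mathcal E$ contain one representative, modulo this subspace and positive scaling, of each extreme ray of $\{u\mid Pu\ge0,\ Qu=0\}$ that satisfies (1). We call these the *extreme rays of the ELCP*.

A subset of $\mathcal E$ is *cross-complementary* if all its nonnegative combinations are solutions. Let $\Gamma$ be the family of maximal such subsets. By [10, Theorem 4.11], the solution set is
$$\bigcup_{\mathcal E_s\in\Gamma}\bigl(\operatorname{span}\mathcal C+\operatorname{cone}\mathcal E_s\bigr).\tag{2}$$

## 2 Complementarity patterns

### 2.1 Problem formulation

**Definition 2.1 (Pattern)** *The pattern of (1) is $\Phi=(p;\phi_1,\dots,\phi_m)$. A subset of $[p]$ is admissible if it contains no group.*

The complementarity condition says that the support of $Pu$ is admissible. Every subset of an admissible set is admissible.

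In polynomial time we can compute $\mathcal C$ and an integer matrix $D$ with linearly independent rows such that
$$\ker D=\{Pu\mid Qu=0\}.$$
Let $\rho\le p$ be the number of rows of $D$. The map $u\mapsto Pu$ is an isomorphism from $\ker Q\cap\mathcal C^\perp$ onto $\ker D$. Hence $\mathcal E$ is in bijection with
$$\operatorname{Ext}(D)=\{\sigma\mid\sigma\text{ is an admissible positive circuit of }D\},$$
and a ray is recovered from its support by solving linear equations. From now on, the support of a solution $u$ means the support of $Pu$.

**Definition 2.2 (Worst-case number of rays)** *$R_r(\Phi)$ is the maximum of $\#\operatorname{Ext}(D)$ over all rational matrices $D$ with $p$ columns and at most $r$ rows. We put $R(\Phi)=R_p(\Phi)$.*

Every cone $\mathcal K(D)$ occurs, since we may take $P=I_p$ and $Q=D$. So $R(\Phi)$ is the largest possible value of $\#\mathcal E$ for the pattern $\Phi$.

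### 2.2 Link with the double description method

The algorithms of De Moor, Vandenberghe and Vandewalle [9] and of De Schutter and De Moor [10] process one row at a time. They combine pairs of rays on opposite sides of the new hyperplane and discard rays that violate complementarity. The same method is used in normal surface theory [4].

**Property 2.3** *On an ELCP with pattern $\Phi$, the algorithm of [10] holds at most $R(\Phi)$ extreme rays after each row. For every $\Phi$ there is an input on which it examines at least $\lfloor R(\Phi)^2/4\rfloor$ pairs of rays when the rows are taken in the given order.*

**Proof:** Replace the unprocessed rows of $P$ and $Q$ by zero rows. The result is an ELCP with pattern $\Phi$, in which every group containing an unprocessed index is satisfied automatically. Its extreme rays are the current rays of the algorithm. This proves the first statement.

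Now choose $D$ with $\#\operatorname{Ext}(D)=R(\Phi)$, and scale the corresponding rays to have coordinate sum 1. Choose a rational vector $f$ such that $f^Ty$ takes distinct values on them. For a suitable rational $\mu$, the row $f^T-\mu[1\ \cdots\ 1]$ is positive on $\lfloor R(\Phi)/2\rfloor$ of these rays and negative on the others. Let $P=I_p$, and let $Q$ be $D$ followed by this row. The last step examines every pair of rays with opposite signs. □

With a rank test for adjacency, the method therefore runs in time $O^*(R(\Phi)^2)$, and the exponent 2 is attained.

### 2.3 Link with other enumeration methods

One can also ignore complementarity, list all rays of $\mathcal K(D)$ by lexicographic reverse search [2], and filter the list. The cost is then governed by McMullen's upper bound theorem [15]. Over all dimensions this gives $O^*\bigl(((1+\sqrt5)/2)^p\bigr)$, whatever the pattern; see [5].

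Alternatively, one can search through the admissible sets, as in the tree traversal of Burton and Ozlen [7]. Their number can exceed $R(\Phi)$ exponentially: for $h$ disjoint pairs it is $3^h$.

Output-sensitive methods exist in special settings, such as parametric LCPs with sufficient matrices [8]. For the general ELCP no output-polynomial method exists unless P = NP. Indeed, the system
$$x,y\ge0,\qquad x_i+y_i=\alpha,\qquad x_iy_i=0,\qquad a^Tx=b\alpha$$
has an extreme ray exactly when $a^Tx=b$ has a 0/1 solution.

Our notion of optimality is the analogue of the one used for join algorithms by Ngo, Porat, Ré and Rudra [16]: fix the combinatorial structure and compare with the largest possible output. We know of no earlier algorithm for the ELCP that meets this standard for all patterns.

## 3 The removal of degeneracy

**Example 3.1** Let $p=3$, let $\{2,3\}$ be the only group, and let
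$$D=\begin{bmatrix}1&-1&0\\0&0&1\end{bmatrix}.$$
There is one extreme ray, $[1\ 1\ 0]^T$. After a generic perturbation of $D$, every nonzero kernel vector has support $\{1,2,3\}$, so the ELCP has no extreme ray left. Suppose instead that we first add the two rows, obtaining $[1\ {-1}\ 1]$. Then $\{1,2\}$ remains a positive circuit under every small perturbation. □

In general, a circuit with $k+1$ elements should be sought in a system of exactly $k$ equations. We shall construct one matrix that serves all $k$ at once. We use the following elementary fact.

**Property 3.2** *Let $\pi$ be a nonzero integer polynomial, and let the integer $N$ exceed the sum of the absolute values of its coefficients. Then $\pi(N)$ has the sign of the leading coefficient.*

**Proof:** If the degree is $s$, the leading term has absolute value at least $N^s$. The remaining terms together have absolute value less than $N\cdot N^{s-1}$. □

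First we mix the equations, using the rank-preserving matrices of Gabizon and Raz [13]. Let the integer $\beta\ge1$ bound the absolute values of the entries of $D$, and put
$$t=(p^2\beta)^p+1,\qquad G(z)=\bigl(z^{ij}\bigr)_{i,j=1}^{\rho},\qquad E=G(t)D.$$

**Property 3.3** *If $\operatorname{rank}D_\sigma=k$, then $\ker E_{1:k,\sigma}=\ker D_\sigma$.*

**Proof:** The case $k=0$ is clear. Otherwise let $X$ consist of $k$ independent columns of $D_\sigma$, and put $\pi(z)=\det(G(z)_{1:k}X)$.

We first show that $\pi\ne0$. Invertible column operations on $X$ multiply $\pi$ by a nonzero constant. By such operations we can arrange that the last nonzero entries of the columns lie in rows $j_1<\dots<j_k$. Entry $(i,l)$ of $G(z)_{1:k}X$ then has degree $ij_l$. By the strict rearrangement inequality, the identity permutation gives the only term of largest degree in the determinant. So $\pi\ne0$.

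For the original $X$, the polynomial $\pi$ has integer coefficients whose absolute values sum to at most $k!(\rho\beta)^k<t$. Property 3.2 gives $\pi(t)\ne0$, and hence $E_{1:k,\sigma}$ has rank $k$. Its kernel contains $\ker D_\sigma$ and has the same dimension. □

Next we perturb by a Vandermonde matrix, as in the scheme of Emiris and Canny [11]. Let the integer $\gamma\ge1$ bound the absolute values of the entries of $E$. Let $V$ be the $\rho\times p$ matrix with $V_{ij}=j^{i-1}$, and put
$$N=\bigl(p(\gamma+p^p)\bigr)^p+1,\qquad D^*=NE+V.\tag{3}$$
We take $\beta$ and $\gamma$ as small as possible. The entries of $D^*$ then have $O(p^4\log(2p\beta))$ bits, and $D^*$ can be computed in polynomial time.

**Property 3.4** *For $k=0,1,\dots,\rho$:*

*(a) any $k$ columns of $D^*_{1:k}$ are linearly independent;*

*(b) every positive circuit of $D$ with $k+1$ elements is a positive circuit of $D^*_{1:k}$.*

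**Proof:** Both statements are immediate for $k=0$, so let $k\ge1$. For a set $\tau$ of $k$ columns, consider
$$\pi_\tau(z)=\det(zE_{1:k,\tau}+V_{1:k,\tau}).$$
Its constant term is a nonzero Vandermonde determinant. The absolute values of its coefficients sum to at most $k!(\gamma+p^p)^k<N$. By Property 3.2, $\det D^*_{1:k,\tau}=\pi_\tau(N)\ne0$. This proves (a).

The coefficient of $z^k$ in $\pi_\tau$ is $\det E_{1:k,\tau}$. So Property 3.2 also gives
$$\operatorname{sign}\det D^*_{1:k,\tau}=\operatorname{sign}\det E_{1:k,\tau}\qquad\text{whenever }\det E_{1:k,\tau}\ne0.\tag{4}$$

Let $\sigma=\{i_0<\dots<i_k\}$ be a positive circuit of $D$. Then $D_\sigma$ has rank $k$, and by Property 3.3 the set $\sigma$ is a positive circuit of $E_{1:k}$. By Cramer's rule, this is equivalent to the numbers
$$(-1)^l\det E_{1:k,\sigma\setminus\{i_l\}}\qquad(l=0,\dots,k)$$
being nonzero and of one sign. By (4) the same holds with $D^*$ in place of $E$. This proves (b). □

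## 4 An algorithm to describe the solution set

### 4.1 Determine the extreme rays

By Property 3.4(a), every positive circuit of $D^*_{1:k}$ has exactly $k+1$ elements. Define
$$\mathcal N=\{\emptyset\}\cup\bigcup_{k=0}^{\rho}\operatorname{Ext}(D^*_{1:k}),$$
and call its members *nodes*. The size of a nonempty set determines the only possible value of $k$. Membership in $\mathcal N$ can therefore be tested in polynomial time.

**Property 4.1** *Every nonempty node $\sigma$ contains an index $i$ such that $\sigma\setminus\{i\}$ is a node.*

**Proof:** This is clear for singletons. Let $\#\sigma=k+1\ge2$, and let $y$ be a positive vector spanning $\ker D^*_{1:k,\sigma}$.

The kernel of $D^*_{1:k-1,\sigma}$ has dimension 2 and contains $y$. Choose a vector $w$ in it that is not a multiple of $y$ and has a negative component. Increase $\lambda$ from 0 until a component of $y'=y+\lambda w$ first vanishes. Then $y'$ is nonnegative and nonzero, and its support $\tau$ is a proper subset of $\sigma$.

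Any $k-1$ columns of $D^*_{1:k-1}$ are independent. Hence $\#\tau=k$, and $y'$ spans the kernel on $\tau$. So $\tau$ is a positive circuit of $D^*_{1:k-1}$. It is admissible because $\sigma$ is. □

Define the *parent* of a nonempty node $\sigma$ to be $\sigma\setminus\{i\}$, with $i$ the smallest index allowed by Property 4.1. This makes $\mathcal N$ a tree with root $\emptyset$. We traverse it by the reverse search of Avis and Fukuda [3].

**Algorithm 1: list the central and extreme rays**

```
Input: P, Q, Φ
Initialization:
    Compute and output the central rays.
    Compute D, and compute D* by (3).
Main step:
    Visit(∅)

procedure Visit(τ)
    if τ is a positive circuit of D then       { test against D, not D* }
        output the extreme ray with support τ
    endif
    for all i ∈ [p] \ τ do
        σ ← τ ∪ {i}
        if σ is a node and the parent of σ is τ then Visit(σ) endif
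    endfor
```

**Theorem 4.2** *For every homogeneous ELCP with rational data and pattern $\Phi$, Algorithm 1 outputs a set of central rays and outputs each extreme ray exactly once. It uses polynomial space and time $O^*(R_\rho(\Phi))$, and hence time $O^*(R(\Phi))$.*

*Conversely, for every $\Phi$ and $r$, any algorithm that lists the extreme rays takes at least $R_r(\Phi)$ steps on some instance with pattern $\Phi$ and $\rho\le r$.*

**Proof:** By Property 4.1, every node is visited exactly once. A positive circuit of $D$ has at most $\rho+1$ elements, so Property 3.4(b) gives $\operatorname{Ext}(D)\subseteq\mathcal N$. All nodes are admissible. The sets that pass the output test are therefore exactly the members of $\operatorname{Ext}(D)$.

Each $D^*_{1:k}$ is a rational matrix with $p$ columns and at most $\rho$ rows. By Definition 2.2,
$$\#\mathcal N=1+\sum_{k=0}^{\rho}\#\operatorname{Ext}(D^*_{1:k})\le1+(\rho+1)R_\rho(\Phi).\tag{5}$$
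A visit requires $O(p^2)$ membership tests and one output test, each of polynomial cost. The recursion has depth at most $p+1$, and no list of nodes is kept. This proves the time and space bounds.

For the converse, take $P=I_p$ and let $Q$ attain $R_r(\Phi)$. The output then has $R_r(\Phi)$ members. □

**Remarks:**

1. The optimality does not depend on instances with very long numbers. By (5), the running time on a given input is at most a polynomial times the output size for one of the instances $(I_p,D^*_{1:k},\Phi)$. These have length polynomial in $L$.
2. We used only that admissibility is easy to test and passes to subsets. One may therefore impose further conditions of this kind, such as a bound on the size of the support.
3. If $n$ is much smaller than $p$, vertex enumeration can be faster. Running both methods in parallel gives the better of the two bounds.
4. Taking generic combinations of equations and adding them one at a time is familiar from numerical algebraic geometry; see for example [14].

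### 4.2 Determine the maximal cross-complementary sets

The support of a positive combination of rays is the union of their supports. So a set of rays is cross-complementary exactly when this union is admissible (cf. [10, Property 4.7]). In particular, $\mathcal C$ and $\mathcal E$ together with this test already determine the solution set.

It also follows that the members of $\Gamma$ correspond to the inclusion-maximal supports of solutions. The member belonging to $\sigma$ consists of all rays whose support lies in $\sigma$. We represent it by $\sigma$.

For an admissible set $\sigma$, let $\mathcal M(\sigma)$ be the family of maximal admissible sets that contain $\sigma$. Put $F(\Phi)=\#\mathcal M(\emptyset)$. In two cases $\mathcal M(\sigma)$ can be listed in a fixed order, with polynomial delay and in polynomial space.

- If the groups are disjoint, omit one index outside $\sigma$ from each group in all possible ways.
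- If all groups have at most two elements, regard the two-element groups as edges of a graph. Delete the neighbors of $\sigma$ and the indices that form singleton groups. Then list the maximal independent sets with the algorithm of Tsukiyama et al. [18].

For an admissible set $Y$, let $s(Y)$ be the union of all supports of vectors of $\mathcal K(D)$ that are contained in $Y$. This is itself the support of a solution, and it can be computed by at most $p$ linear programs.

**Algorithm 2: list the maximal supports**

```
Input: D, Φ
Main loop:
    for all Y ∈ M(∅) do
        σ ← s(Y)
        if Y is the first member of M(σ) then
            Run through M(σ), stopping at the first Y' with s(Y') ≠ σ.
            if there is no such Y' then output σ endif
        endif
    endfor
```

**Theorem 4.3** *Suppose that the groups are pairwise disjoint, or that all have at most two elements. Then Algorithm 2 outputs the support of each member of $\Gamma$ exactly once, in time $O^*(F(\Phi))$ and polynomial space. Some ELCP with pattern $\Phi$ has $\#\Gamma=F(\Phi)$.*

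**Proof:** Let $\sigma$ be the support of a solution. For $Y\in\mathcal M(\sigma)$ we have $\sigma\subseteq s(Y)$, with equality if $\sigma$ is maximal. If $\sigma$ is properly contained in the support $\sigma'$ of another solution, then every $Y\in\mathcal M(\sigma')$ lies in $\mathcal M(\sigma)$ and has $s(Y)\ne\sigma$. Thus $\sigma$ is maximal if and only if $s(Y)=\sigma$ for all $Y\in\mathcal M(\sigma)$.

So only maximal supports are output. Each maximal support $\sigma$ is output when the outer loop reaches the first member of $\mathcal M(\sigma)$.

For any $\sigma$, the inner loop is started at most once. It examines at most $1+\#\{Y\in\mathcal M(\emptyset)\mid s(Y)=\sigma\}$ sets. Summing over the at most $F(\Phi)$ values of $\sigma$ gives at most $2F(\Phi)$ inner iterations. Only two listings are active at a time, so the space is polynomial.

Finally, for $P=I_p$ and $Q=0$, every maximal admissible set is a maximal support. □

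For an arbitrary pattern, this last instance asks for the complements of all minimal transversals of a hypergraph. That is the dualization problem [12], and we make no optimality claim for $\Gamma$ in this generality.

### 4.3 The inhomogeneous case

As in [10, Section 4.4], replace $c$ and $d$ by $\alpha c$ and $\alpha d$, and add the inequality $\alpha\ge0$. The resulting pattern $\Phi^+$ has one more index, which belongs to no group. Rays with $\alpha>0$ are called *finite*, and the others *infinite*. The members of $\Gamma$ to be retained are those whose support contains the new index.

Theorems 4.2 and 4.3, applied to $\Phi^+$, thus compute the description of [10, Theorem 4.13]. Their lower bounds carry over, because every matrix $D=[B\ \ {-d}]$ arises from an inhomogeneous problem with $A=I_p$ and $c=0$.

## 5 The complexity of particular complementarity problems

### 5.1 A counting inequality

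The next property is a probabilistic form of the argument behind the upper bound theorem, in which the edges at a vertex are divided into increasing and decreasing ones [15, 17]; compare also [1]. The freedom to choose the distribution allows us to exploit complementarity.

Let $X=\{x\in\mathbb R^n\mid Ax\ge c\}$ be defined by $p$ rational inequalities. For $S\subseteq[p]$, let $X_S$ be the subset on which the inequalities in $S$ are tight. For each vertex $v$, let $Z(v)$ be its set of tight inequalities. Fix a set $J(v)\subseteq Z(v)$ indexing $n$ independent rows of $A$.

**Property 5.1** *Let $\mathcal V$ be a set of vertices of $X$, let $S$ be a random subset of $[p]$, and let $\theta\ge1$. Suppose that*
$$\Pr[T\subseteq S\subseteq Z(v)]\cdot\Pr[T'\subseteq S\subseteq Z(v)]\ge\theta^{-2}\tag{6}$$
*for every $v\in\mathcal V$, every $T\subseteq J(v)$ and $T'=J(v)\setminus T$. Then $\#\mathcal V\le\theta$.*

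*Moreover, one can compute in polynomial time a vector $f$ such that each $v\in\mathcal V$ is, with probability at least $1/\theta$, the unique minimizer or the unique maximizer of $f^Tx$ on $X_S$.*

**Proof:** Scale the rows so that $A$ is integral, and consider $f=[1\ z\ \cdots\ z^{n-1}]^T$. By Cramer's rule, each coordinate of $f$ in a basis of rows of $A$ is a nonzero multiple of a nonzero integer polynomial in $z$, whose coefficients are minors of $A$ up to sign. By Property 3.2 and the usual determinant bound, an explicit integer $z$ of polynomial length makes all these coordinates nonzero.

For each $v\in\mathcal V$ we can now write
$$f^Tx=f^Tv+\sum_{i\in J(v)}\lambda_i(Ax-c)_i\qquad\text{with all }\lambda_i\ne0.$$
Let $T=\{i\mid\lambda_i<0\}$ and $T'=\{i\mid\lambda_i>0\}$. If $T\subseteq S\subseteq Z(v)$, then $v\in X_S$, and on $X_S$ the sum is nonnegative and vanishes only at $v$. So $v$ is the unique minimizer. Similarly, $T'\subseteq S\subseteq Z(v)$ makes $v$ the unique maximizer.

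Let $a_v$ and $b_v$ be the probabilities of these two conditions on $S$. By uniqueness, $\sum_va_v\le1$ and $\sum_vb_v\le1$. By (6),
$$\tfrac12(a_v+b_v)\ge\sqrt{a_vb_v}\ge1/\theta.$$
Both statements follow. □

### 5.2 Block patterns and the horizontal LCP

Partition $[p]$ into $g$ blocks of sizes $k_1,\dots,k_g\ge1$. The associated *block pattern* has as groups all pairs of indices that lie in a common block. A set is then admissible when it has at most one index in each block. A block of size 1 is an ordinary inequality, and a block of size 2 is a complementary pair. Put
$$\omega(k)=\frac{k+\sqrt{k^2+4}}2,\qquad\omega_j=\omega(k_j),\qquad\Omega=\prod_{j=1}^g\omega_j.$$
Note that $\omega_j=k_j+1/\omega_j$. The base $\omega(3)\approx3.303$ occurs in Burton's upper bound [6] for the special systems that arise from normal surfaces.

**Theorem 5.2** *For every block pattern $\Phi$,*
$$\frac{\Omega}{2g+2}\le R_{g-1}(\Phi)\le R(\Phi)\le\Omega.$$

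**Proof:** First we prove the upper bound. The rays of $\mathcal K(D)$ correspond to the vertices of its intersection with $\sum_iy_i=1$. Apply Property 5.1, in coordinates on the affine space $\{y\mid Dy=0,\ \sum_iy_i=1\}$, to the vertices with admissible support.

Put $x_j=1/\omega_j$, so that $k_jx_j+x_j^2=1$. Choose $S$ independently in the blocks. In block $j$, each set that omits exactly one index has probability $x_j$, and the whole block has probability $x_j^2$. The left side of (6) is then a product over the blocks.

- Suppose $v$ has a positive component in block $j$. Both events hold in this block exactly when that index is omitted. The block contributes $x_j^2$.
- Suppose $v$ vanishes on block $j$, and let $T$ and $T'$ have $a$ and $b$ indices there. Since $a+b\le k_j$, the block contributes $(1-ax_j)(1-bx_j)\ge1-k_jx_j=x_j^2$.

So (6) holds with $\theta=\Omega$.

Now we prove the lower bound, using dual cyclic polytopes with repeated columns. Order the blocks so that $k_1\ge\dots\ge k_g$. For an integer $e$ with $0\le2e<g$, let $W_e\subseteq\mathbb R^p$ consist of the vectors whose $g$ block sums are $\pi(1),\dots,\pi(g)$ for some polynomial $\pi$ of degree at most $2e$. This is the kernel of a rational matrix with $g-2e-1$ rows.

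Choose $e$ disjoint pairs $\{j,j+1\}$ in $[g]$, which we call dominoes. Choose one index from each uncovered block, and let $\sigma$ be the set of these indices. The polynomial
$$\pi(z)=\prod_{\text{dominoes }\{j,j+1\}}(z-j)(z-j-1)$$
vanishes at the covered positions and is positive at the other positions. Every polynomial of degree at most $2e$ with these $2e$ zeros is a multiple of $\pi$. Hence the vectors of $W_e$ supported in $\sigma$ form a line, spanned by a vector that is positive on $\sigma$. So $\sigma$ is an admissible positive circuit. Different choices give different sets $\sigma$.

Let $\kappa_j$ count such choices on the first $j$ blocks, with any number of dominoes and with a complete covering allowed. Then
$$\kappa_{-1}=0,\qquad\kappa_0=1,\qquad\kappa_j=k_j\kappa_{j-1}+\kappa_{j-2}.$$
We have $\kappa_1+\kappa_0/\omega_1=\omega_1$. For $j\ge2$, since $\omega_j\le\omega_{j-1}$,
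$$\kappa_j+\frac{\kappa_{j-1}}{\omega_j}=\omega_j\Bigl(\kappa_{j-1}+\frac{\kappa_{j-2}}{\omega_j}\Bigr)\ge\omega_j\Bigl(\kappa_{j-1}+\frac{\kappa_{j-2}}{\omega_{j-1}}\Bigr).$$
By induction, $2\kappa_g\ge\kappa_g+\kappa_{g-1}/\omega_g\ge\Omega$.

At most one choice covers all blocks, and at least one does not. So at least $\Omega/4$ choices have $2e<g$. There are $\lceil g/2\rceil$ such values of $e$, and one of them accounts for at least $\Omega/(2g+2)$ choices. □

**Corollary 5.3** *Consider a rational ELCP whose groups are $h$ disjoint pairs and which has $l$ further inequalities. Its central rays, its extreme rays and the supports of its maximal cross-complementary sets can be listed deterministically, in polynomial space and in time*
$$O^*\Bigl((1+\sqrt2)^h\Bigl(\frac{1+\sqrt5}2\Bigr)^l\Bigr).$$
*Neither base can be lowered. A horizontal LCP with $h$ pairs and $h$ equations, which may be dependent, can have at least $(1+\sqrt2)^h/(2h+2)$ finite rays.*

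**Proof:** Here $F(\Phi)=2^h$, and homogenization adds one block of size 1. The first two statements follow from Theorems 4.2, 4.3 and 5.2.

For the last statement, take the system from the lower bound of Theorem 5.2 with $h$ blocks of size 2. It has at most $h-1$ equations. Add $\sum_iy_i=1$, and pad with zero rows. □

The upper bound applies to the ordinary, horizontal, mixed and extended horizontal LCP, and to the problems of Mangasarian and Pang and of Ye. Their ELCP formulations in [10, Section 2] all have disjoint pairs as groups.

### 5.3 The vertical LCP and the ordinary LCP

When the number of variables equals the number of groups, Property 5.1 gives further bounds. Consider an inhomogeneous ELCP in $x\in\mathbb R^n$ without equations, whose $n$ groups partition $[p]$ and have sizes $k_j\ge2$. We call it *vertical*. This includes the vertical LCP and the extended generalized order LCP discussed in [10].

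A vertical problem is *nondegenerate* if every choice of one row of $A$ from each group gives a nonsingular matrix. No condition is imposed on $c$.

The ordinary LCP, $z\ge0$, $q+Mz\ge0$, $z^T(q+Mz)=0$, is vertical with all $k_j=2$. A *vertex solution* is a solution that is a vertex of the feasible polyhedron, that is, a finite ray.

**Theorem 5.4** *Let the data be rational.*

*(a) A nondegenerate vertical problem has at most $\theta=\prod_{j=1}^n2\sqrt{k_j-1}\le2^{p/2}$ solutions.*

*(b) Every LCP of order $n$ has at most $\theta=(27/5)^{n/2}<2.324^n$ vertex solutions.*

*In both cases a randomized algorithm lists them in time $O^*(\theta)$. It outputs no incorrect point, and its list is complete with probability at least $1-\exp(-p)$.*

**Proof:** In both parts we choose $S$ independently in the groups and apply Property 5.1.

(a) For a solution $v$, let $J(v)$ consist of one tight index from each group. By nondegeneracy, $v$ is a vertex and $J(v)$ is a basis. In group $j$, give each singleton probability $1/(2k_j-2)$, and give the empty set probability $(k_j-2)/(2k_j-2)$.

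Let $i$ be the index of $J(v)$ in this group. One of the two events in (6) requires $i$ to be chosen, and holds in this group with probability $1/(2k_j-2)$. The other holds if $\{i\}$ or $\emptyset$ is chosen, which has probability $1/2$. So the group contributes at least $1/(4(k_j-1))$, and (6) follows. The inequality $\theta\le2^{p/2}$ follows from $4(k-1)\le2^k$ for integers $k\ge2$.

(b) For a vertex solution $v$, take any basis $J(v)$. In each pair, give the empty set probability $2/9$, each singleton probability $1/3$, and the whole pair probability $1/9$.

The set $Z(v)$ meets every pair. Let $b_j$ be the number of indices of $J(v)$ in pair $j$. The contribution of this pair to the left side of (6) is at least
$$\begin{cases}(5/9)^2&\text{if }b_j=0,\\(1/3)(5/9)&\text{if }b_j=1,\\\min\{(1/9)\cdot1,\ (4/9)^2\}=1/9&\text{if }b_j=2.\end{cases}$$
In each case this equals $(25/81)(3/5)^{b_j}$. Since $\sum_jb_j=n$, the product is at least $(5/27)^n$, and (6) follows.

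For the algorithm, repeat the following $\lceil\theta(p+\ln\theta)\rceil$ times. Draw $S$, and minimize and maximize $f^Tx$ on $X_S$ by linear programming. Record each optimal point returned that is a vertex of $X$ and a solution, discarding repetitions.

By Property 5.1, a given vertex solution is missed with probability at most $\exp(-p-\ln\theta)$. There are at most $\theta$ of them, so a union bound completes the proof. □

**Remarks:**

1. The bound $2^{p/2}$ in (a) is attained by the LCP with $M=-I_n$ and $q=[1\ \cdots\ 1]^T$. For groups of size 3, (a) gives about $2.828^n$. Trying all choices of rows costs $3^n$, and McMullen's bound is about $3.49^n$.
2. In the setting of (b), McMullen's bound is $(27/4)^{n/2}\approx2.598^n$ up to a polynomial factor.
3. The base in (b) cannot be lowered to 2. Let $\{\xi\in\mathbb R^2\mid\xi\ge0,\ b+C\xi\ge0\}$ be a polygon with $n$ edges, given by $n$ inequalities and with a vertex at 0. Take $z=(\xi,\zeta)$ and $q+Mz=(0,\ b+C\xi-\zeta)$. Each vertex $\xi$ and each choice $\zeta_i\in\{0,(b+C\xi)_i\}$ gives a vertex solution. There are
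$$2^{n-2}+2\cdot2^{n-3}+(n-3)2^{n-4}=(n+5)2^{n-4}$$
of these, which is $2^{28}$ for $n=27$. Direct sums give the base $2^{28/27}>2.05$.

## 6 Conclusions and Future Research

For every complementarity pattern, the worst-case time needed to list the extreme rays of a rational ELCP equals their largest possible number, up to a polynomial factor. Polynomial space suffices, and degenerate data need no separate treatment. For disjoint groups and for groups of at most two elements, the same holds for the whole description (2), with the members of $\Gamma$ represented by their supports.

Several questions remain. We do not know whether one algorithm can be worst-case optimal for every pattern and every prescribed number of variables. For the ordinary LCP, our bounds place the growth rate of the number of vertex solutions between $2.05$ and $2.324$. For nondegenerate vertical problems with groups of size $k\ge3$, we do not know whether the base $2\sqrt{k-1}$ is attained.
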